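\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\US}{\mathsf{US}}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\AS}{\mathsf{AS}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TTall}{\hat{\TT}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Tsum}{T_{\mathrm{sum}}}
\newcommand{\Tmain}{T_{\mathrm{main}}}

\title{Supported Low-Bandwidth Matrix Multiplication over Rings:\\
Below Exponent $3/2$ at Every Polynomial Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta et al.\ (SIROCCO 2025) showed how $n$ computers can multiply sparse
$n\times n$ matrices over a field in $O(d^{1.832})$ rounds, and Gupta, Suomela,
and Vahidi (2026) lowered this to $O(d^{3/2})$. Here every row and column has at
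most $d$ nonzero or requested elements, their positions are known in advance
(the \emph{supported} setting), and a computer sends and receives one
$O(\log n)$-bit message per round. The latter paper asks whether the exponent
$3/2$ can be reduced.

We show that over rings it can, at every polynomial density. For every constant
$\alpha>0$ there is a constant $\delta>0$ such that, if $d\ge n^{\alpha}$, the
following bounds hold in the supported setting, over any ring whose elements fit
in a message:
\begin{enumerate}
\item $O(d^{3/2-\delta})$ rounds suffice for the problem above, even if one of
the three matrices is only sparse on average.
\item $O(d^{2-\delta})$ rounds suffice if one matrix has degeneracy at most $d$
and the other two are sparse on average. The previous bound was
$O(d^2+\log n)$.
\end{enumerate}
Both results come from a recursive way of evaluating a sparse bilinear map with
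polynomially fewer messages than it has terms. Our $\delta$ is very small and
tends to $0$ with $\alpha$; the case $d=n^{o(1)}$ remains open.
\end{abstract}

\section{Introduction}

This paper concerns the communication needed to multiply sparse matrices whose
sparsity pattern is known in advance. We improve the bounds of
\cite{GKSSV,GSV} over rings, whenever the sparsity parameter is at least some
fixed positive power of the dimension.

\subsection{Setting and prior work}

In the \emph{low-bandwidth model}, $n$ computers work in synchronous rounds.
Local computation is free, but in a round a computer may send only one message
of $O(\log n)$ bits and receive only one. The elements of two $n\times n$
matrices $A$ and $B$ are spread evenly over the computers, which have to output
certain requested elements of $X=AB$. In the \emph{supported} setting, the
positions of the potential nonzeros and of the requested elements are known
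beforehand, and only the values arrive at run time.

We use three of the sparsity classes of \cite{GKSSV}, with a parameter
$1\le d\le n$:
\begin{itemize}
\item $\US$ (uniformly sparse): no row or column has more than $d$ nonzeros.
\item $\BD$ (bounded degeneracy): the rows and columns can be removed one at a
time so that each has at most $d$ nonzeros left when it is removed.
\item $\AS$ (average-sparse): the whole matrix has at most $dn$ nonzeros.
\end{itemize}
Thus $\US\subseteq\BD$, and $\BD\subseteq\AS$ up to a factor of $2$ in $d$. For
$X$, the class refers to the requested positions. An expression such as
$[\US:\US:\AS]$ means that $A$, $B$, and $X$ belong to the three listed classes,
in any order.

Table~\ref{tab:summary} lists the relevant bounds. For $[\US:\US:\US]$, the
trivial $O(d^2)$ was first improved in \cite{GHKSS}. The main theorem of Gupta,
Korhonen, Studen\'y, Suomela, and Vahidi \cite[Theorem 4.2]{GKSSV} solves
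$[\US:\US:\AS]$ in $O(d^{1.867})$ rounds over semirings and $O(d^{1.832})$
rounds over fields. Recently, Gupta, Suomela, and Vahidi \cite{GSV} solved
$[\US:\US:\US]$ in $O(d^{3/2})$ rounds over any semiring. They asked whether
this exponent can be reduced, in particular for $d<n^{2/3}$, where the
algorithms of \cite{CDKL,CKKLPS} do not help.

\begin{table}[t]
\centering
\caption{Rounds in the supported low-bandwidth model. Here $\omega$ is the matrix
multiplication exponent. Bounds marked with $\dagger$ hold over all rings; they
assume $d\ge n^{\alpha}$ for a constant $\alpha>0$, and $\delta>0$ depends on
$\alpha$.}\label{tab:summary}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Sparsity & Semirings & Fields & Reference\\
\midrule
dense & $O(n^{4/3})$ & $O(n^{2-2/\omega+\varepsilon})$ & \cite{CKKLPS}\\
$[\US:\US:\US]$ & $O(dn^{1/3})$ & $O(dn^{1/3})$ & \cite{CDKL}\\
$[\US:\US:\US]$ & $O(d^{1.927})$ & $O(d^{1.907})$ & \cite{GHKSS}\\
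$[\US:\US:\AS]$ & $O(d^{1.867})$ & $O(d^{1.832})$ & \cite{GKSSV}\\
$[\US:\US:\US]$ & $O(d^{3/2})$ & $O(d^{3/2})$ & \cite{GSV}\\
$[\US:\US:\AS]$ & $O(d^{3/2})$ & $O(d^{3/2-\delta})$ $^\dagger$
  & Theorem~\ref{thm:main}\\
\midrule
$[\BD:\AS:\AS]$ & $O(d^2+\log n)$ & $O(d^2+\log n)$ & \cite{GKSSV}\\
$[\BD:\AS:\AS]$ & & $O(d^{2-\delta})$ $^\dagger$ & Theorem~\ref{thm:bd}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution 1: below exponent $3/2$}

Our main result, Theorem~\ref{thm:main}, answers this question for rings at
every polynomial density. For every constant $\alpha>0$ there is a $\delta>0$
such that supported $[\US:\US:\AS]$ can be solved in $O(d^{3/2-\delta})$ rounds
whenever $d\ge n^\alpha$. The algorithm is deterministic and does not use fast
matrix multiplication. The improvement is a theoretical one: the proof only
gives $\delta\ge 2^{-(2/\alpha)^{O(1)}}$.

We keep the two-phase outline of \cite{GHKSS}. Call $\{i,j,k\}$ a
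\emph{triangle} if $A_{ij}B_{jk}$ may contribute to a requested element
$X_{ik}$. The first phase removes dense groups of triangles, and the second
phase deals with the rest. If $\kappa n$ triangles remain, the second phase of
\cite{GKSSV} takes $O(\kappa+d)$ rounds on these instances, that is, a constant
number of messages per triangle. It is described there as essentially optimal,
and \cite{GSV} pays the same price per remaining triangle.

We show that over rings the second phase can be done in
\[
O(dn^{\beta}+\kappa n^{-\gamma})
\]
rounds, where $\beta>0$ is an arbitrarily small constant and $\gamma>0$ depends
only on $\beta$ (Lemma~\ref{lem:few}). We can therefore afford to leave more
triangles to the second phase, and this lets us shorten the first phase too.

\subsection{Contribution 2: more general sparsity}

Lemma~\ref{lem:few} only needs the three matrices to be average-sparse, so it
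also applies to bounded degeneracy. It was asked in \cite{GKSSV} whether their
$O(d^2+\log n)$ bounds can be improved. For $[\BD:\AS:\AS]$ over rings, again
assuming $d\ge n^\alpha$, we obtain $O(d^{2-\delta})$ rounds
(Theorem~\ref{thm:bd}). We also record that the $O(d^{3/2})$ bound of \cite{GSV}
extends from $[\US:\US:\US]$ to $[\US:\US:\AS]$, for all semirings and all $d$;
this needs only small changes to their argument.

\subsection{Key conceptual message: fewer messages than triangles}

The algorithms of \cite{GHKSS,GKSSV,GSV} save communication where the instance
contains a small set of elements that forms many triangles. Our work shows that,
with subtraction, such sets can be created. We deliberately compute many
products that nobody asked for, and cancel them afterwards. These products are
chosen so that cancelling them splits into independent subproblems. After a
constant number of repetitions, every subproblem fits on one computer.

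\subsection{Related work and applications}

Multiplying sums of variables and then removing the cross terms is the principle
of Pan's trilinear aggregation; see \cite{Pan}. Letting one sum serve several
recipients, each of which subtracts what it does not want, is also the principle
of coded caching \cite{MN}. We choose the sums by exchanging coordinates of two
words according to a binary linear code. This device is due to Alon, Moitra, and
Sudakov \cite{AMS}, who used it to cover nearly complete graphs with large
induced matchings; such graphs were applied to coded caching in \cite{STD}. What
we add is a version for arbitrary sparse graphs in which forming the sums, using
them, and correcting them all become smaller problems of the same kind, together
with a recursion that retains a polynomial saving.

In the centralized setting, Alman and Vassilevska Williams \cite{AV} recently
obtained polynomial savings for computing selected elements of thin matrix
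products. We do not use their result, and our saving is in communication only.
Our first phase combines the clustering of \cite{GSV} with the standard
three-dimensional partition of a matrix product, as used in \cite{CKKLPS}.

By computing modulo a suitable integer of size $n^{O(1)}$, our bounds for rings
also cover Boolean matrices and integer matrices with $O(\log n)$-bit elements.
For example, given a subgraph of a known graph of maximum degree $d\ge n^\alpha$,
we can count the triangles on each edge in $O(d^{3/2-\delta})$ rounds.

\subsection{Open questions for future work}

We do not obtain a single exponent below $3/2$ that works for all $d$ and $n$.
Is there one? An intermediate goal is a $\delta$ that is polynomial in $\alpha$.
Our second phase also relies on knowing the support, and we leave open what can
be done without it.

\section{Preliminaries}

Throughout, $d$ is an integer with $1\le d\le n$, and every element of the ring
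or semiring fits in one message. Multiplication need not be commutative. Each
computer starts with at most $d$ elements of $A$ and at most $d$ of $B$, and is
responsible for at most $d$ elements of $X$.

\subsection{Support and triangles}

We follow the notation of \cite{GKSSV}. The matrices $A$, $B$, and $X$ are
indexed by $I\times J$, $J\times K$, and $I\times K$, for disjoint sets $I,J,K$
of size $n$. The \emph{support} is the tripartite graph on $I\cup J\cup K$ whose
edges are the potential nonzeros of $A$ and $B$ and the requested positions of
$X$. Let $\TTall$ be its set of triangles. To \emph{process} a set
$\TT\subseteq\TTall$ is to deliver
\[
\sum_{j:\ \{i,j,k\}\in\TT}A_{ij}B_{jk}
\]
to the computer responsible for $X_{ik}$, for every requested $(i,k)$. The
problem is solved once all parts of some partition of $\TTall$ are processed.

All computers know the support and the placement of inputs and outputs. Any
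finite object that depends only on these can be found by exhaustive search,
without communication. In particular, we use randomness only to prove that such
objects exist, and all our algorithms are deterministic.

\subsection{Tasks and circuits}

A \emph{bilinear task} is a multiset of \emph{terms} $(w,x,y)$. Here $w$ is an
output variable, $x$ and $y$ are input variables, and the value of $w$ is the sum
of $xy$ over the terms that contain $w$. A \emph{linear task} is a multiset of
terms $(w,x)$, and the value of $w$ is the corresponding sum of the $x$. The
variables $w$, $x$, and $y$ come from disjoint sets, called \emph{sides} $0$,
$1$, and $2$. We only count variables that occur in some term. The \emph{degree}
of a variable is the number of terms that contain it, and the degree of a task
is the largest degree of its variables. Processing $\TT$ is a bilinear task with
one term per triangle.

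A \emph{gate} takes some values as inputs and produces some values as outputs,
using any number of ring or semiring operations. Its \emph{width} is the number
of its inputs plus the number of its outputs. A \emph{circuit} is an acyclic
network of gates in which every circuit input and every gate output is used at
most once; copying is done by gates. The \emph{size} of a circuit is the sum of
the widths of its gates, its \emph{width} is the largest of these widths, and its
\emph{depth} is the largest number of gates on a path.

\begin{lemma}\label{lem:sim}
Consider a circuit of size $W$, width $L$, and depth $h\ge1$ that is known in
advance. If every computer holds $O(d)$ of its inputs and needs $O(d)$ of its
outputs, then it can be evaluated in $O(h\cdot(W/n+L+d))$ rounds.
\end{lemma}

\begin{proof}
Assign each gate in turn to a computer whose gates have the smallest total width
so far. Every computer gets total width at most $W/n+L$. Evaluate the gates layer
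by layer, routing the inputs of each layer to the right computers, and finally
route the outputs. In each of these $h+1$ steps, the messages form a known
bipartite multigraph of senders and receivers, of maximum degree $O(W/n+L+d)$. By
K\H{o}nig's edge-coloring theorem it splits into that many matchings, and a
matching takes one round.
\end{proof}

\section{Handling few triangles with fewer messages}

The following lemma is the source of all our savings over rings. It should be
compared with \cite[Lemma 3.1]{GKSSV}, which gives $O(\kappa+d+\log n)$ rounds.

\begin{lemma}\label{lem:few}
For every constant $0<\beta\le1$ there is a constant $\gamma$ with
$2^{-(2/\beta)^{O(1)}}\le\gamma\le1$ such that the following holds. In a
supported instance of $[\AS:\AS:\AS]$ over a ring, any set of at most $\kappa n$
triangles can be processed in $O(dn^{\beta}+\kappa n^{-\gamma})$ rounds. The
hidden constant depends only on $\beta$.
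\end{lemma}

\subsection{High-level plan}

Think first of a linear task, viewed as a bipartite graph with one edge per term.
If its connected components are small, one gate per component gives a circuit
whose size is the number of \emph{variables}, however many terms there are. We
reduce to this case as follows:
\begin{enumerate}
\item Group the terms into \emph{bundles} of at most $S$ terms, and compute the
sum of the inputs of each bundle.
\item Let every term use the sum of its bundle in place of its own input.
\item Subtract the resulting \emph{cross terms}, which join the output of one
term to the input of another term of the same bundle.
\end{enumerate}
We choose the bundles so that the tasks in all three steps have polynomially
smaller components than the original. To see why this is possible in step~3, take
$S=2$ and give the variables random labels. Bundle a term whose output and input
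have labels $(a,b)$ with a term that has labels $(b,a)$. Both cross terms then
join two variables with the same label, so the graph of cross terms falls apart
according to the labels.

Steps~1 and~2 introduce only one new variable per bundle. Step~3 has up to $S$
times as many terms as the original task, but it has no new variables, and we
make up for the extra terms by using larger bundles deeper in the recursion. For
a bilinear task we treat the two input sides one after the other.

\subsection{Bundles}

In a bipartite multigraph with node sets $U$ and $Y$, we write $u(t)\in U$ and
$y(t)\in Y$ for the endpoints of an edge $t$. Let $S=2^s$. An
\emph{$S$-bundling} partitions the edges into nonempty bundles and gives every
edge a \emph{position} in $\FF_2^s$, so that the positions within a bundle are
distinct. We write $b(t)$ for the bundle of $t$. For $c\in\FF_2^s$, we write $t^c$
for the edge of $b(t)$ whose position is that of $t$ plus $c$, if there is one.
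The partial map $t\mapsto t^c$ is injective.

\begin{lemma}\label{lem:bundle}
Let $2\le S=2^s\le D$, and consider a bipartite multigraph with maximum degree at
most $D$ and with $N\ge D^{150}$ edges. It has an $S$-bundling with at most $3N/S$
bundles such that, in each of the following bipartite multigraphs, every
connected component has at most $N^{49/50}$ edges:
\begin{enumerate}
\item[(a)] the graph with an edge $\{u(t),b(t)\}$ for every $t$;
\item[(b)] the graph with an edge $\{b(t),y(t)\}$ for every $t$;
\item[(c)] for any fixed $c\ne0$, the graph with an edge $\{u(t),y(t^c)\}$ for
every $t$ such that $t^c$ exists.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A code.} Fix a linear map $\phi\colon\FF_2^s\to\FF_2^{8s}$ such that
$\phi(c)$ has at least $2s$ ones for every $c\ne0$. Such a map exists: for a
random linear map and a fixed $c\ne0$ the vector $\phi(c)$ is uniform, so by
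Hoeffding's inequality it fails with probability at most $e^{-s}<2^{-s}$.

\emph{Labels.} Put $q=\lfloor N^{1/(50s)}\rfloor$ and $P=q^{2s}$. Since
$q\ge\frac12N^{1/(50s)}$, we have
\[
N^{1/25}/S^2\le P\le N^{1/25}.
\]
A \emph{label} consists of a \emph{color} in $\{1,\dots,P\}$ and a \emph{word} in
$\{1,\dots,q\}^{8s}$. There are $Q=P^5\le N^{1/5}$ labels. Give the nodes
independent uniform labels, and let the \emph{type} of an edge $t$ be the ordered
pair of the labels of $u(t)$ and $y(t)$.

The number of edges of a fixed type is a sum of $N$ indicators with mean $Q^{-2}$
each. Indicators of disjoint edges are independent. An edge meets at most $2D$
edges, itself included, and each covariance is at most $Q^{-2}$. So the variance
is at most $2DN/Q^2$, and by Chebyshev's inequality the number exceeds $2N/Q^2$
with probability at most $2DQ^2/N$. The sum of these probabilities over all $Q^2$
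types is at most $2D/N^{1/5}<1$. Hence we can fix labels such that every type has
at most $2N/Q^2$ edges.

It follows that for any set $\Lambda$ of at most $Q/P$ labels, the number of edges
$t$ such that $u(t)$ has its label in $\Lambda$ is at most
\begin{equation}\label{eq:count}
\frac QP\cdot Q\cdot\frac{2N}{Q^2}=\frac{2N}{P}
\le 2S^2N^{24/25}\le D^3N^{24/25}\le N^{49/50}.
\end{equation}
The same holds with $y(t)$ in place of $u(t)$.

\emph{Bundles.} Let $M=\lceil 2N/(Q^2S)\rceil$. An \emph{address} consists of a
type, a position in $\FF_2^s$, and a serial number in $\{1,\dots,M\}$. Each type
has $SM\ge2N/Q^2$ addresses, so we can give the edges distinct addresses, each of
its own type. The total number of addresses is $Q^2SM\le 2N+Q^2S\le3N$.

Let $c\in\FF_2^s$ act on an address as follows. It adds $c$ to the position, and
it exchanges the letters of the two words in all coordinates where $\phi(c)$ has a
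one. The two colors and the serial number stay as they are. This is a group
action because $\phi$ is linear. Every orbit contains each position exactly once,
so there are at most $3N/S$ orbits. We put two edges in the same bundle if their
addresses are in the same orbit.

\emph{Components.} The nodes $u(t)$ have the same color for all edges $t$ of a
bundle. Thus all nodes of $U$ in a component of graph~(a) have one color. There
are $Q/P$ labels of that color, and \eqref{eq:count} applies. Graph~(b) is
symmetric.

For graph~(c), the address of $t^c$ is obtained by applying $c$ to the address of
$t$. So the word of $y(t^c)$ equals the word of $u(t)$ in all coordinates where
$\phi(c)$ has a one. Therefore all nodes of a component have the same letters in
these coordinates. There are at least $2s$ such coordinates, which leaves at most
$Q/q^{2s}=Q/P$ labels, and \eqref{eq:count} applies again.
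\end{proof}

\subsection{Splitting a task}

Fix an integer $\Delta\ge2$, and put
\[
D_0=\Delta,\qquad D_1=D_0^{150},\qquad D_2=D_1^{150}=\Delta^{22500}.
\]
Let $\sigma$ be a side of a task $T$. Join two terms if they share a variable on
one of the sides $0,\dots,\sigma$, and call the resulting connected components the
\emph{$\sigma$-components} of $T$. Let $N_\sigma(T)$ be the largest number of terms
in a $\sigma$-component, or $0$ if $T$ is empty. If $T$ has degree at most
$\Delta$, then $N_0(T)\le D_0$. The next lemma shrinks the $\sigma$-components,
provided that the $(\sigma-1)$-components are already small.

\begin{lemma}\label{lem:split}
Let $T$ be a task over a ring with degree at most $\Delta$, $m$ variables, and $E$
terms. Let $\sigma\ge1$ be a side with $N_{\sigma-1}(T)\le D_{\sigma-1}$, and let
$2\le S=2^s\le\Delta$. There are a linear task $\Tsum$, and tasks $\Tmain$ and
$T_c$ for $c\in\FF_2^s$ of the same kind as $T$, with the following properties:
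\begin{enumerate}
\item The outputs of $\Tsum$ are the variables on side $\sigma$ of $\Tmain$, and
there are at most $3E/S$ of them. All other variables are variables of $T$. Output
by output, with absent outputs read as zero,
\begin{equation}\label{eq:split}
T=T_0+\Tmain-\sum_{c\ne0}T_c .
\end{equation}
\item Each new task has degree at most $\Delta$ and at most $E$ terms.
\item Let $N'=\max\{D_\sigma,N_\sigma(T)^{49/50}\}$. Then $N_1(\Tsum)\le N'$, and
every other new task $T'$ has $N_\sigma(T')\le N'$ and
$N_{\sigma-1}(T')\le D_{\sigma-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a bipartite multigraph with one edge for every term $t$, where $u(t)$ is the
$(\sigma-1)$-component of $t$ and $y(t)$ is its variable on side $\sigma$. The
maximum degree is at most $D_{\sigma-1}$, and the connected components are the
$\sigma$-components of $T$. Let $T_0$ consist of the components with at most
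$D_\sigma$ terms. Apply Lemma~\ref{lem:bundle}, with $D=D_{\sigma-1}$, to each of
the other components separately. This gives at most $3E/S$ bundles in total.
Introduce a variable $z_b$ for every bundle $b$. For every bundled term $t$:
\begin{itemize}
\item put the term $(z_{b(t)},y(t))$ in $\Tsum$;
\item put $t$ in $\Tmain$, with $y(t)$ replaced by $z_{b(t)}$;
\item for every $c\ne0$ such that $t^c$ exists, put $t$ in $T_c$, with $y(t)$
replaced by $y(t^c)$.
\end{itemize}

By the definition of $\Tsum$,
\[
y(t)=z_{b(t)}-\sum_{c\ne0:\ t^c\text{ exists}}y(t^c).
\]
Substituting this in every bundled term and using distributivity gives
\eqref{eq:split}. The order of the factors is never changed. This proves
property~1.

Each term of $T$ gives at most one term of each new task. A variable $z_b$ has
degree at most $S\le\Delta$. No old variable gains degree; for side $\sigma$ of
$T_c$ this is because $t\mapsto t^c$ is injective. This proves property~2.

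In $\Tmain$ and the $T_c$, the variables on sides below $\sigma$ are unchanged, so
the $(\sigma-1)$-components do not grow. Moreover, two of their terms that share
such a variable have the same $u(t)$. Hence every $\sigma$-component of $\Tmain$
lies in a component of a graph of the form~(a) in Lemma~\ref{lem:bundle}. For $T_c$
with $c\ne0$, the same holds with~(c). The $1$-components of $\Tsum$ are the
components of the graphs~(b). Different applications of the lemma involve disjoint
nodes and bundles, so all these components have at most $N_\sigma(T)^{49/50}$
terms. Finally, $N_\sigma(T_0)\le D_\sigma$ by definition.
\end{proof}

\subsection{Recursion}

Fix an integer $R\ge1$. Call a task \emph{admissible} if it has degree at most
$\Delta$ and at most $\Delta^{(50/49)^R}$ terms. Lemma~\ref{lem:split} turns
admissible tasks into admissible tasks. For an input side $\sigma$ of an
admissible task, let $\rho_\sigma$ be the least integer $\rho\ge0$ with
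$N_\sigma(T)\le D_\sigma^{(50/49)^\rho}$. Then $\rho_\sigma\le R$. The \emph{level}
of $T$ is
\[
\begin{cases}
\rho_1 & \text{if $T$ is linear,}\\
R+\rho_2 & \text{if $T$ is bilinear and $\rho_1=0$,}\\
2R+\rho_1 & \text{if $T$ is bilinear and $\rho_1>0$,}
\end{cases}
\]
which is at most $3R$. We call $T$ \emph{finished} if $\rho_\sigma=0$ for all its
input sides.

\begin{lemma}\label{lem:level}
Let $T$ be admissible and not finished, and let $\sigma$ be the least input side
with $\rho_\sigma>0$. Then Lemma~\ref{lem:split} applies to side $\sigma$, and all
resulting tasks have a smaller level than $T$.
\end{lemma}

\begin{proof}
We have $N_{\sigma-1}(T)\le D_{\sigma-1}$, by the degree bound if $\sigma=1$ and by
$\rho_1=0$ if $\sigma=2$. The number $N'$ in Lemma~\ref{lem:split} is at most
$D_\sigma^{(50/49)^{\rho_\sigma-1}}$. If $T$ is linear, all new tasks are therefore
linear tasks with a smaller $\rho_1$.

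If $T$ is bilinear, its level exceeds $R$, whereas $\Tsum$ has level at most $R$.
Consider the other new tasks. If $\sigma=2$, they keep $\rho_1=0$ and have a smaller
$\rho_2$. If $\sigma=1$, they have a smaller $\rho_1$; should it become $0$, their
level is at most $2R$, which is below the level of $T$.
\end{proof}

Define $a_0=0$ and $a_\ell=a_{\ell-1}^2+3a_{\ell-1}+1$. We now show that a factor of
$g$ can be saved on the terms, at the price of a factor of $g^{a_\ell}$ on the
variables.

\begin{lemma}\label{lem:circuit}
Let $T$ be an admissible task over a ring with level at most $\ell$, $m$ variables,
and $E$ terms. Let $g\ge2$ be a power of two with $g^{a_\ell}\le\Delta$. Then $T$ has
a circuit of width at most $3D_2$, depth at most $4^\ell$, and size at most
\[
9^\ell\,\bigl(g^{a_\ell}m+E/g\bigr).
\]
\end{lemma}

\begin{proof}
If $T$ is finished, use one gate for each $1$-component in the linear case, and one
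for each $2$-component in the bilinear case. These components share no variables and
have at most $D_2$ terms each. The circuit has width at most $3D_2$, depth at most
$1$, and size $m$. This covers $\ell=0$.

We proceed by induction on $\ell$, for all $g$ at once. Suppose $T$ is not finished.
Write $a=a_{\ell-1}$ and put $S=g^{a+1}$. Then
\begin{equation}\label{eq:exp}
S\cdot(gS)^a=g^{a^2+3a+1}=g^{a_\ell}\le\Delta .
\end{equation}
In particular, each of $S$, $g^a$, and $(gS)^a$ is at most $\Delta$. Split $T$ as in
Lemma~\ref{lem:level}, with this $S$. The circuit has three parts.

\emph{Bundle sums.} Apply the induction hypothesis to $\Tsum$ and $\Tmain$ with
parameter $g$. Each has at most $m+3E/S$ variables, so each gets a circuit of size at
most
\[
9^{\ell-1}\bigl(g^a(m+3E/S)+E/g\bigr)=9^{\ell-1}\bigl(g^am+4E/g\bigr).
\]
Feed the outputs of the first circuit into the second.

\emph{Corrections.} Apply the induction hypothesis to the $S$ tasks $T_c$, including
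$T_0$, with parameter $gS$. Each has at most $m$ variables. By \eqref{eq:exp}, their
circuits have total size at most
\[
S\cdot9^{\ell-1}\bigl((gS)^am+E/(gS)\bigr)=9^{\ell-1}\bigl(g^{a_\ell}m+E/g\bigr).
\]

\emph{Copying and combining.} An input of $T$ is needed by at most $S+1$ of these
circuits, and one gate makes the copies. An output of $T$ is a signed sum of at most
$S+1$ values by \eqref{eq:split}, and one gate computes it. These gates have width at
most $S+2\le3D_2$ and total size at most $(S+2)m\le2g^{a_\ell}m$.

The total size is at most $9^{\ell-1}(5g^{a_\ell}m+9E/g)$, and the depth is at most
$2\cdot4^{\ell-1}+2\le4^\ell$.
\end{proof}

\subsection{Wrap up}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Put $\eta=\beta/22500$, and let $R$ be the least integer with $(50/49)^R\ge3/\eta$. Set
\[
a=a_{3R},\qquad \gamma=\frac{\eta}{a+1},\qquad \Delta=\lceil n^{\eta}\rceil .
\]
Since $a_\ell+2\le(a_{\ell-1}+2)^2$, we have $a+2\le2^{2^{3R}}$. Also
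$2^{3R}=(2/\beta)^{O(1)}$, so $\gamma$ is as claimed. Let $g$ be the largest power of
two with $g^{a+1}\le\Delta$; then $g>n^\gamma/2$. If $n$ is bounded by a constant
depending on $\beta$, the lemma is trivial, so we may assume $g\ge2$.

Processing the triangles is a bilinear task with $E\le\min\{\kappa n,n^3\}$ terms and
at most $3dn$ variables, each of degree at most $n$. Replace every variable of degree
$r$ by $\lceil r/\Delta\rceil$ copies, and divide its terms among them so that each
copy has degree at most $\Delta$. The new task has
\[
m\le3dn+3E/\Delta
\]
variables. We produce the copies of each input, and add up the copies of each output,
with trees of gates that have between $2$ and $\Delta$ children. These trees have
width at most $\Delta+1$, depth $O(1/\eta)$, and total size $O(m)$.

The new task is admissible, because $\Delta^{(50/49)^R}\ge n^3$. Apply
Lemma~\ref{lem:circuit} with $\ell=3R$. Together with the trees, we get a circuit of
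constant depth, width $O(\Delta^{22500})=O(n^\beta)$, and size
\[
O(g^am+E/g)=O(\Delta dn+E/g),
\]
where we used $g^a/\Delta\le1/g$. By Lemma~\ref{lem:sim} it can be evaluated in
$O(\Delta d+\kappa/g+n^\beta)=O(dn^\beta+\kappa n^{-\gamma})$ rounds.
\end{proof}

\section{Algorithm for $[\US:\US:\AS]$}

The bound that we improve is the following one.

\begin{theorem}[{\cite[Theorem 4]{GSV}}]
Over any semiring, $[\US:\US:\US]$ has a deterministic $O(d^{3/2})$-round algorithm in
the supported low-bandwidth model.
\end{theorem}

We allow one of the matrices to be average-sparse, and over rings we lower the
exponent at every polynomial density.

\begin{theorem}\label{thm:main}
In the supported low-bandwidth model, $[\US:\US:\AS]$ has deterministic algorithms with
the following guarantees:
\begin{enumerate}
\item For every constant $0<\alpha\le1$ there is a constant
$\delta\ge2^{-(2/\alpha)^{O(1)}}$ such that, over any ring, $O(d^{3/2-\delta})$ rounds
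suffice whenever $d\ge n^\alpha$. The hidden constant depends only on $\alpha$.
\item Over any semiring, and for all $d$, $O(d^{3/2})$ rounds suffice.
\end{enumerate}
\end{theorem}

\subsection{Preliminaries}

The two uniformly sparse matrices have exactly one of the index sets $I,J,K$ in common.
Call it $V_0$, and call the other two $V_1$ and $V_2$. The edges between $V_1$ and $V_2$
are \emph{bases}, and the other edges are \emph{legs}. Whichever matrix is the
average-sparse one, the following hold:
\begin{itemize}
\item there are at most $dn$ bases;
\item a node of $V_0$ has at most $d$ neighbors in $V_1$ and at most $d$ in $V_2$;
\item a node of $V_1\cup V_2$ has at most $d$ neighbors in $V_0$.
\end{itemize}
The last two facts imply that every edge lies in at most $d$ triangles. The \emph{load}
of a set of triangles is the number of distinct edges that they contain.

\begin{lemma}\label{lem:pieces}
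Let $L\ge d$. Suppose that a set of triangles in an instance of $[\US:\US:\AS]$ is
partitioned into pieces of load $O(L)$ each, with total load $O(nL)$. Then it can be
processed in $O(L)$ rounds over any semiring.
\end{lemma}

\begin{proof}
Use one gate per piece. It reads the elements of $A$ and $B$ on the edges of the piece,
and outputs one partial sum for each element of $X$ in the piece. Its width is the load
of the piece. An edge lies in at most $d$ pieces, so one gate of width at most $d+1$
copies an input or adds up an output. The circuit has depth $3$, width $O(L)$, and size
$O(nL)$, and Lemma~\ref{lem:sim} applies.
\end{proof}

\subsection{Part 1: handling dense parts}

We use the clustering of \cite{GSV} with an adjustable threshold. For $p=1$ the next
proof is essentially theirs. For larger $p$ we also cut each cluster into smaller
rectangles.

\begin{lemma}\label{lem:dense}
Consider an instance of $[\US:\US:\AS]$ and an integer $1\le p\le d$. There is a
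partition $\TTall=\TT_1\cup\TT_2$ such that $|\TT_2|\le(pd)^{3/2}n$ and $\TT_1$ can be
processed in $O(d^{3/2}/\sqrt p)$ rounds over any semiring.
\end{lemma}

\begin{proof}
Put $\tau=\lceil(pd)^{3/2}\rceil$ and $L=\lceil d^{3/2}/\sqrt p\,\rceil$. Then $L\ge d$
and $\tau\le p^2L\le2\tau$.

As long as some node of $V_0$ has at least $\tau$ unclustered bases between its
neighbors, make $\tau$ of them into a \emph{cluster}. This produces at most $dn/\tau$
clusters. Let $\TT_1$ consist of all triangles whose base is in a cluster, and let
$\TT_2$ be the rest. When we stop, every node of $V_0$ lies in at most $\tau-1$ triangles
of $\TT_2$, which gives the bound on $|\TT_2|$.

Now fix a cluster. Its endpoints lie in two sets of at most $d$ nodes each, one in $V_1$
and one in $V_2$. Divide each set into $p$ parts of size at most
$\lceil d/p\rceil\le2d/p$. For each of the $p^2$ pairs of parts, divide the bases of the
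cluster between these parts into as few \emph{chunks} of size at most $L$ as possible.
There are at most $p^2+\tau/L\le2p^2$ chunks.

A chunk has at most $4d/p$ endpoints, and these are incident to at most $4d^2/p$ legs.
Let the weight of a node of $V_0$ be the number of such legs at that node; it is at most
$2d\le2L$. Divide $V_0$ greedily into groups, closing a group once its weight reaches
$L$. We get at most $4d^2/(pL)+1$ groups, each of weight at most $3L$. For each group,
form a piece from the triangles that have their base in the chunk and their third node in
the group. Its load is at most $4L$.

These pieces partition $\TT_1$, and their total load is at most
\[
\frac{dn}{\tau}\cdot2p^2\cdot\Bigl(\frac{4d^2}{pL}+1\Bigr)\cdot4L
=\frac{32\,pd^3n}{\tau}+\frac{8\,p^2L\,dn}{\tau}
\le32\,nL+16\,dn=O(nL).
\]
The claim follows from Lemma~\ref{lem:pieces}.
\end{proof}

\subsection{Part 2: handling few triangles}

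\begin{proof}[Proof of Theorem~\ref{thm:main}]
For rings, let $\gamma$ be given by Lemma~\ref{lem:few} for $\beta=\alpha/4$. Put
$\delta=\gamma/4$, and apply Lemma~\ref{lem:dense} with $p=\lceil d^{\gamma/2}\rceil$.
Then $\TT_1$ takes $O(d^{3/2-\delta})$ rounds, and $|\TT_2|\le\kappa n$ for some
$\kappa=O(d^{3/2+3\gamma/4})$. Since $n^\alpha\le d\le n$, Lemma~\ref{lem:few} processes
$\TT_2$ in
\[
O\bigl(dn^{\alpha/4}+\kappa n^{-\gamma}\bigr)
=O\bigl(d^{5/4}+d^{3/2+3\gamma/4-\gamma}\bigr)
=O\bigl(d^{3/2-\delta}\bigr)
\]
rounds, where the last step uses $\delta\le1/4$.

For semirings, apply Lemma~\ref{lem:dense} with $p=1$. Make each of the at most
$d^{3/2}n$ remaining triangles a piece of load $3$, and apply Lemma~\ref{lem:pieces} with
$L=d^{3/2}$.
\end{proof}

\section{Algorithm for $[\BD:\AS:\AS]$}

For bounded degeneracy no first phase is needed. We combine Lemma~\ref{lem:few} with the
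following count.

\begin{lemma}[{\cite[Lemma 5.5]{GKSSV}}]\label{lem:bdcount}
An instance of $[\BD:\AS:\AS]$ has at most $2d^2n$ triangles.
\end{lemma}

\begin{theorem}\label{thm:bd}
For every constant $0<\alpha\le1$ there is a constant $\delta\ge2^{-(2/\alpha)^{O(1)}}$
such that, over any ring and for $d\ge n^\alpha$, $[\BD:\AS:\AS]$ has a deterministic
$O(d^{2-\delta})$-round algorithm in the supported low-bandwidth model.
\end{theorem}

\begin{proof}
A matrix in $\BD$ has at most $2dn$ nonzeros, so we have an instance of $[\AS:\AS:\AS]$
with parameter $\min\{2d,n\}$. By Lemma~\ref{lem:bdcount}, we can apply
Lemma~\ref{lem:few} to all its triangles with $\kappa=2d^2$ and $\beta=\alpha/4$. This
takes $O(d^{5/4}+d^{2-\gamma})$ rounds, so we can again take $\delta=\gamma/4$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AV}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
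arXiv:2610.06783, 2026.

\bibitem{AMS}
N.~Alon, A.~Moitra, and B.~Sudakov.
Nearly complete graphs decomposable into large induced matchings and their applications.
In \emph{STOC 2012}. arXiv:1111.0253.

\bibitem{CDKL}
K.~Censor-Hillel, M.~Dory, J.~H. Korhonen, and D.~Leitersdorf.
Fast approximate shortest paths in the congested clique.
\emph{Distributed Computing}, 34(6):463--487, 2021.

\bibitem{CKKLPS}
K.~Censor-Hillel, P.~Kaski, J.~H. Korhonen, C.~Lenzen, A.~Paz, and J.~Suomela.
Algebraic methods in the congested clique.
\emph{Distributed Computing}, 32(6):461--478, 2019.

\bibitem{GHKSS}
C.~Gupta, J.~Hirvonen, J.~H. Korhonen, J.~Studen\'y, and J.~Suomela.
Sparse matrix multiplication in the low-bandwidth model.
In \emph{SPAA 2022}, pages 435--444. arXiv:2203.01297.

\bibitem{GKSSV}
C.~Gupta, J.~H. Korhonen, J.~Studen\'y, J.~Suomela, and H.~Vahidi.
Low-bandwidth matrix multiplication: Faster algorithms and more general forms of sparsity.
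In \emph{SIROCCO 2025}, pages 333--349. Statement numbers refer to arXiv:2404.15559.

\bibitem{GSV}
C.~Gupta, J.~Suomela, and H.~Vahidi.
Sparse matrix multiplication exponent 1.5 in the low-bandwidth model.
arXiv:2611.15201, 2026.

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen.
Fundamental limits of caching.
\emph{IEEE Transactions on Information Theory}, 60(5):2856--2867, 2014.

\bibitem{Pan}
V.~Y. Pan.
Matrix multiplication, trilinear decompositions, APA algorithms, and summation.
arXiv:1412.1145, 2014.

\bibitem{STD}
K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis.
Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs.
arXiv:1701.07115, 2017.

\end{thebibliography}
\end{document}
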